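# A Sharp Over-parameterization Threshold for Data-dependent Initialization of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-dependent initialization of Shin and Karniadakis attaches $h$ ReLU neurons with independent Gaussian weights to each of $m$ training inputs. We determine how large $h$ must be for the initialized hidden layer to fit every labeling. Over all sets of $m$ distinct inputs, in any dimension $d\ge2$, the worst-case probability of this event is $\exp(-\tfrac12 m16^{-h})+o(1)$. Thus $m\log_{16}m$ is a sharp threshold for the width, and no separation of the data is needed. A vanishing positive offset in the biases replaces 16 by 256. With this offset and $h\to\infty$, the same law gives the worst-case success rate of gradient descent on all parameters in the lazy regime. For inputs in general position we find the exact law in every fixed dimension, and show that width $2m$ suffices when $d\gg\log m$.

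## 1. Introduction

Neural networks are commonly trained from a random initialization with more neurons than the task requires. Sufficiently wide ReLU networks are known to reach zero training loss (Du et al., 2019; Oymak and Soltanolkotabi, 2020). The widths in these results depend on the data, through a kernel eigenvalue or a minimum distance between inputs.

This dependence is already present when one asks only that the hidden layer have full rank on the training set (Drago et al., 2026). The best bound we know for separated data is due to Becchetti et al. (2026). If all angles between the $m$ inputs lie in $[\vartheta,\pi-\vartheta]$, then $O(m/\vartheta)$ Gaussian neurons suffice, and a factor $1/\vartheta$ is unavoidable. In fixed dimension this bound is polynomially larger than $m$, and it diverges as two inputs approach each other. For univariate data, Karhadkar et al. (2023) use a coupon-collector argument to show that most activation regions have a full-rank Jacobian at width $O(m\log m)$.

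An initialization that looks at the data can do better. Shin and Karniadakis (2019) take $hm$ neurons and place the kinks of $h$ of them at, or next to, each input; see Steinwart (2019) for a related proposal. They calibrate the output variance and report good experiments, but leave $h$ as a free parameter. If all neurons shared one weight vector, the feature matrix would be triangular and about $m$ neurons would do (Zhang et al., 2017). With independent weights this structure is lost. We ask which $h$ works for *every* data set.

To see what can go wrong, take $m/2$ pairs of nearly equal inputs $(j,0),(j,\varepsilon)$ in the plane. Two consecutive pairs form a thin rectangle. For small $\varepsilon$, the only kink lines likely to meet it are those through its own corners, and each of these misses its interior with probability $1/2$. So with probability about $16^{-h}$ every neuron is affine on the rectangle, and its four labels cannot be fitted independently. There are about $m/2$ rectangles. Our main theorem says that no data set, in any dimension, is asymptotically worse.

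The contributions are as follows.

- We find the limit law of the worst-case probability of full rank. The threshold is $h=\log_{16}m$ without a bias offset and $h=\log_{256}m$ with a small one.
- We find the law for inputs in general position in each fixed dimension. It depends on the parity of the dimension. In high dimension, $h=2$ suffices.
- We prove that lazy gradient descent reaches zero loss above the threshold. With a small offset, it can converge to a spurious local minimum below it.

Section 2 fixes notation. Sections 3 and 4 state the results on rank and on training, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Mathematical Setup

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ consist of distinct inputs, let $y\in\mathbb R^m$ be the labels, and let $\phi(u)=\max\{u,0\}$. We say that $X$ is in *general position* if any $d+1$ or fewer inputs are affinely independent.

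### 2.1 Data-dependent Initialization

For an integer $h\ge1$, the scheme produces the network

$$
\mathcal N(x)=a_0+\sum_{i=1}^m\sum_{t=1}^h a_{it}\,\phi\big(\alpha\,[\,w_{it}\cdot(x-x_i)+\sigma z_{it}\,]\big).
$$

Here $w_{it}\sim N(0,I_d)$, $z_{it}$ is the absolute value of a standard normal, $a_{it}\sim N(0,\sigma_{\rm out}^2)$, all these variables are independent, and $a_0=0$. In the notation of Shin and Karniadakis, $\alpha=\sigma_{\rm in}$ and $\sigma=\sigma_e/\sigma_{\rm in}$. Their explicit parameter choice has $\sigma=0$. We call $i$ the *anchor* and $t$ the *round* of neuron $(i,t)$.

### 2.2 Interpolation Probability

Let $\Phi$ be the $m\times hm$ matrix with entries $\phi(w_{it}\cdot(x_k-x_i)+\sigma z_{it})$. The weights $a_{it}$ can fit every $y$ exactly when $\operatorname{rank}\Phi=m$. Define

$$
P_2(X,h)=\Pr(\operatorname{rank}\Phi=m)\ \text{ at }\sigma=0,\qquad
P_1(X,h)=\lim_{\sigma\downarrow0}\Pr(\operatorname{rank}\Phi=m).
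$$

Appendix A shows that the limit exists. The index $\nu\in\{1,2\}$ of $P_\nu$ has a geometric meaning. Without an offset, a neuron anchored at either end of a cluster, along its weight vector, leaves the cluster uncut. With a small offset, this happens at only one end.

## 3. The Interpolation Threshold

### 3.1 Arbitrary Data and Fixed Dimension

**Theorem 1.** *Let $\nu\in\{1,2\}$. The following hold as $m\to\infty$, uniformly in $h\ge1$.*

*(i) Uniformly in $d\ge2$, the infimum over all sets of $m$ distinct points in $\mathbb R^d$ satisfies*

$$
\inf_X P_\nu(X,h)=\exp\Big(-\frac m2\Big(\frac\nu4\Big)^{4h}\Big)+o(1).
$$

*(ii) Fix $d\ge2$ and put $q=d+2$. The infimum over all sets of $m$ points in general position in $\mathbb R^d$ satisfies*

$$
\inf_X P_\nu(X,h)=\exp\Big(-\frac{\gcd(2,q)\,m}{q}\Big(\frac\nu q\Big)^{qh}\Big)+o(1).
$$

*Proof.* See Appendix C. ∎

In particular, let $\sigma=0$. If $h-\log_{16}m\to\infty$, every data set is interpolated with probability tending to one. If $h-\log_{16}m\to-\infty$, the probability of full rank tends to zero for some planar data sets. Appending a column of ones for the output bias changes neither statement, because the obstructions in the proof are orthogonal to that column.

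**Remark.** Shin and Karniadakis define trainability by counting the neurons that are non-constant on a ball containing the data. Under their scheme all neurons are almost surely non-constant there, so this count does not detect the threshold. Failure comes from a few inputs on which all neurons are affine.

### 3.2 Growing Dimension

**Theorem 2.** *Let $d=d(m)\ge2$, $q=d+2$ and $h=h(m)$ satisfy*

$$
\rho:=m^{1/q}(\nu/q)^{h-1}\,h\ln m\to0 .
$$

*Then $P_\nu(X,h)\to1$ uniformly over $X$ in general position. In particular, $h=2$ suffices if $d/\ln m\to\infty$.*

*Proof.* See Appendix D. ∎

## 4. Training by Gradient Descent

We train all weights and biases by gradient descent on $\mathcal L=\frac12\sum_k(\mathcal N(x_k)-y_k)^2$, with any convention $\phi'(0)\in[0,1]$. The variance calibration of Shin and Karniadakis involves $\alpha$ and $\sigma_{\rm out}$ only through their product. We hold the numbers $\alpha a_{it}$ fixed, so that the initial function is fixed, and take $\alpha$ large. This is a lazy regime in the sense of Chizat et al. (2019). The learning rate is $\tau/\alpha^2$, with $0<\tau\le\|\Phi\|^{-2}$ independent of $\alpha$.

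**Theorem 3.** *(a) If $\operatorname{rank}\Phi=m$, then for every $y$ and all sufficiently large $\alpha$, the loss converges to zero geometrically.*

*(b) Let $d\ge2$ and $h=h(m)\to\infty$. There are inputs $X$ and labels $y\in\{0,1\}^m$ with the following property for all sufficiently small $\sigma>0$. With probability at least*

$$
1-\exp\big(-\tfrac12m\,256^{-h}\big)-o(1),
$$

*gradient descent converges, for all sufficiently large $\alpha$, to a local minimum with $\mathcal L\ge1/8$.*

*Proof.* See Appendix E. ∎

These local minima are spurious, since a network of width $m$ can fit any labels. Together with Theorem 1, this determines the worst-case success rate when $\alpha\to\infty$ and then $\sigma\downarrow0$. For $h\to\infty$ it equals $\exp(-\frac12m256^{-h})+o(1)$.

**Remark.** Only the width is independent of the data. The required $\alpha$, the admissible $\sigma>0$ and the rate of convergence are not.

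## 5. Examples

### 5.1 Worst-case Data Sets

Let $q=d+2$. We place $\varepsilon$-scaled copies of a cluster at the points $(j,0)\in\mathbb R\times\mathbb R^{d-1}$, $j=1,2,\dots$. Leftover inputs go to further integer points of this axis.

- For even $q$, the cluster is a regular simplex with $q/2$ vertices, orthogonal to the axis. We *mark* each union of two consecutive clusters.
- For odd $q$, the cluster is a bipyramid over a regular simplex with $q-2$ vertices. As its height grows from $0$ to $\infty$, the probability that a given apex maximizes a Gaussian linear form goes from $0$ to $1/2$. We choose a height at which it equals $1/q$, and mark each cluster.

There are $\gcd(2,q)m/q-O(1)$ marked sets. Order the inputs by a Gaussian linear form. As $\varepsilon\to0$, each marked set is consecutive with probability tending to one, and each of its points comes first in it with probability tending to $1/q$. The law of the order is continuous in the inputs, so a small enough perturbation puts $X$ in general position and keeps both properties.

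### 5.2 Other Settings

*One dimension.* Let $d=1$, $\sigma=0$ and $h=2$. One neuron at each interior input, together with the affine functions, spans $\mathbb R^m$. Two anchors that each carry weights of both signs supply the affine functions. Hence $P_2(X,2)\ge1-(m+1)2^{-m}$, and the logarithm appears only from dimension two on.

*Data-independent initialization.* Fix any law for $n$ neurons and take $N$ disjoint segments of a line. Each neuron is affine on all but at most one segment. So on some segment all neurons are affine with probability at least $1-n/N$, and three inputs on it then prevent full rank. The worst-case interpolation probability is therefore zero at every width. The same holds for the data-dependent scheme with a fixed $\sigma>0$, as one sees by shrinking a collinear $X$ to a point.

## 6. Conclusion

Anchoring independent random neurons at the training inputs removes the geometry of the data from the width needed for interpolation. The price is a logarithmic factor, which we have determined exactly. For arbitrary data, pairs of nearly equal inputs along a line are asymptotically the worst case. Training outside the lazy regime is not covered by our results.

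## Appendix A. Geometry of Anchored Neurons

Throughout, $q\ge4$ and $\theta=(\nu/q)^q$, and we are in one of two cases:

- any $q-1$ inputs are affinely independent, and we put $g=q$;
- the inputs are merely distinct, $q=4$, and we put $g=3$.

In both cases an affinely dependent set has at least $g$ points. We identify inputs with their indices.

Replace column $(i,t)$ of $\Phi$ by $v_{it}=v(i,w_{it},z_{it})$, where

$$
v(i,w,z)_k=\mathbf 1\{w\cdot x_k\ge w\cdot x_i\}\,\big(w\cdot(x_k-x_i)+\sigma z\big).
$$

For $\sigma=0$ nothing changes. As $\sigma\downarrow0$, the two matrices agree with probability tending to one. Given the weights, each minor of the new matrix is a polynomial in the $\sigma z_{it}$, so it is identically zero or almost surely nonzero. Hence the law of its rank does not depend on $\sigma>0$, and $P_1$ exists. For both values of $\nu$,

$$
P_\nu(X,h)=\Pr(K=0),\qquad K=\{c\in\mathbb R^m: c\perp v_{it}\text{ for all }i,t\}.
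$$

**Gaps and blind anchors.** A *direction* is a vector $w$ for which the numbers $w\cdot x_k$ are distinct. It ranks the inputs in decreasing order. Random directions are standard Gaussian. Put $\hat x_k=(x_k,1)$ and

$$
M_j(c)=\sum_{k\text{ of rank}\le j}c_k\hat x_k .
$$

We call $c$ a *dependency* if $M_m(c)=0$. For $1\le j<m$, the gap between ranks $j$ and $j+1$ is *open* if $M_j(c)\ne0$, and *closed* otherwise. If $i$ has rank $j$, then

$$
\langle c,v(i,w,z)\rangle=M_j(c)\cdot(w,\ \sigma z-w\cdot x_i).\tag{1}
$$

Call $i$ *blind* if $M_j(c)\in\mathbb R\hat x_i$ (for $\nu=2$), or if $M_j(c)=0$ (for $\nu=1$). In either case $M_{j-1}(c)\in\mathbb R\hat x_i$ as well. For fixed $c$, the vector $M_j(c)$ takes finitely many values, so almost surely (1) vanishes exactly when $i$ is blind. Define

$$
p_i(c)=\Pr(i\text{ is blind}),\quad W(c)=\mathbb E[\text{number of open gaps}],\quad \Pi_\eta(c)=\prod_{i\in\operatorname{supp}c}(p_i(c)+\eta).
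$$

An element of a subspace $D$ is *generic* if it has the full support of $D$ and every sum $\sum_{k\in H}c_k\hat x_k$ that vanishes for it vanishes on all of $D$. Such elements exist, since only finitely many proper subspaces must be avoided. The open gaps of $D$, and $W(D)$, are those of a generic element.

**Blocks.** The closed gaps cut the support of a dependency $c$ into *blocks*. The restriction of $c$ to a block is a dependency, so each block has at least $g$ points. A gap splits at most one block. Consequently, if $A$ is a union of blocks, then $c|_A$ is a dependency and

$$
M_j(c|_A)\in\{0,M_j(c)\},\quad\text{with }M_j(c|_A)=M_j(c)\text{ if the point of rank }j\text{ is in }A.\tag{2}
$$

**Circuits.** A *$q$-circuit* is a minimal affinely dependent set $A$ of size $q$. It supports a dependency $c_A$, unique up to scale. Let $\gamma_i(A)$ be the probability that $i$ comes first in $A$. By symmetry this is also the probability that it comes last.

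**Lemma 4.** *Let $c\ne0$ have support $S$ of size $s$.*

*(a) $\sum_{i=1}^m(1-p_i(c))\ge W(c)/2$. If $c$ is not a dependency, then $W(c)\ge(m-1)/2$.*

*(b) In every direction at most $\nu s/g+1$ points of $S$ are blind, and at most $\nu s/g$ if $c$ is a dependency.*

*(c) There are $\kappa>0$ and $0<\eta_0\le1/12$, depending only on $q$, such that the following holds for every dependency $c$ and $0\le\eta\le\eta_0$. If $S$ is a $q$-circuit, then $p_i(c)=\nu\gamma_i(S)$ for $i\in S$. Otherwise $\Pi_\eta(c)\le\theta e^{-\kappa s}$. In both cases*

$$
\Pi_\eta(c)\le\min\{(\nu/q+\eta)^q,\ (3/4)^s\}.
$$

*Proof.* (a) If the points of ranks $j$ and $j+1$ are both blind, then $M_j(c)$ is a multiple of two non-parallel vectors and so is zero. Thus every open gap borders a point that is not blind, and a point borders at most two gaps. For the second claim, $M_j(c)$ in direction $w$ and $M_{m-j}(c)$ in direction $-w$ add up to $M_m(c)\neq0$.

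(b) List $S$ in rank order as $\xi_1,\dots,\xi_s$. If $\nu=1$, cutting after each blind point splits off the support of a dependency, which has at least $g$ points.

Let $\nu=2$. Then $\xi_1$ is blind, and so is $\xi_s$ if $c$ is a dependency. As in (a), if $\xi_l$ and $\xi_{l+1}$ are blind, the partial sum between them is zero. So no three consecutive points of $S$ are blind, $\xi_2$ is not blind, and for a dependency neither is $\xi_{s-1}$.

Call a nonempty string of non-blind points of $S$ a *run* if it has a blind point of $S$ on each side. The sum of $c_k\hat x_k$ over a run lies in the span of the two bordering vectors $\hat x$. So the run and its two borders are affinely dependent, and the run has at least $g-2$ points. Every blind point borders a run, except possibly the last one when $c$ is not a dependency. If $Z$ blind points border runs, there are at least $Z/2$ runs. Hence $s\ge Z+(g-2)Z/2$, that is, $Z\le2s/g$.

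(c) By (b) and the AM–GM inequality,

$$
\Pi_\eta(c)\le(\nu/g+\eta)^s\le(3/4)^s.\tag{3}
$$

In a $q$-circuit at most $\lfloor\nu q/g\rfloor=\nu$ points are blind. The last point is always blind, and so is the first when $\nu=2$. Hence $p_i(c)=\nu\gamma_i(S)$, and AM–GM gives $\Pi_\eta(c)\le(\nu/q+\eta)^q$.

For other supports it suffices to bound $\Pi_0(c)$ by a constant smaller than $\theta$. Indeed, (3) handles large $s$, and $\Pi_\eta\le\Pi_0+(1+\eta)^s-1$ handles bounded $s$. If $g=q$, then $s>q$ and (3) gives such a bound.

Let $g=3$. If $S$ is collinear, its order is fixed up to reversal. The point next to an end is then never blind, so $\Pi_0=0$. This covers $s\le4$. If $s\ge7$, then $\Pi_0\le(\nu/3)^7<(\nu/4)^4$. If $\nu=1$ and $s=5$ or $6$, part (b) gives $\Pi_0\le5^{-5}$ or $\Pi_0\le3^{-6}$, both below $4^{-4}$.

There remains $\nu=2$ with $s\in\{5,6\}$. If at most $s/2$ points are blind in every direction, then $\Pi_0\le2^{-5}$. Otherwise, in some direction the blind points are $\xi_1,\xi_3,\xi_{s-2},\xi_s$. Then $\xi_2$ lies strictly between $\xi_1$ and $\xi_3$ on a line $\ell$, and $\xi_{s-1}$ lies strictly between $\xi_{s-2}$ and $\xi_s$ on a line $\ell'$.

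Suppose $\Pi_0>0$, and take another direction in which $\xi_2$ is blind. It is neither first nor second from either end. So it is third from one end, and collinear with the two points on that side. Exactly one of those two is $\xi_1$ or $\xi_3$, so $\ell$ contains four points of $S$. The same holds for $\ell'$. Since $s\le6$, the lines share two points. Thus $S$ is collinear and $\Pi_0=0$, a contradiction. ∎

Given $T$ directions, a *link* is a pair of inputs together with one of the directions. Its *length* is the difference of the two ranks. Linking successive points in each block of a dependency gives paths whose total length is the number of open gaps.

**Lemma 5.** *Fix $T$ directions and $R\ge1$. At most $\binom mb(8eTR)^s$ sets of size $s$ are spanned by a forest of links with $b$ trees and total length at most $Rs$.*

*Proof.* There are $\binom mb$ choices of roots and at most $4^s$ shapes of an ordered rooted forest. There are at most $(2T)^s$ ways to give each edge a direction and the sign of its rank difference. There are at most $\binom{\lfloor Rs\rfloor}{s-b}\le(eR)^s$ choices of lengths. These data determine the set. ∎

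## Appendix B. Union Bounds over the Kernel

A subspace of $\mathbb R^S$ cut out by neurons is already cut out by $|S|$ of them, and the other neurons are independent of those. This is the sample compression argument (Floyd and Warmuth, 1995). Put $r=12(\ln m)/h$, and call $c\neq0$ *thin* if $W(c)\le r|\operatorname{supp}c|$.

**Lemma 6.** *(a) If $h\le m$, then with probability $1-O(m^{-3})$ either $K=0$ or its generic elements are thin.*

*(b) If $m\ge2$ and $h$ exceeds an absolute constant, then $K$ consists of dependencies with probability at least $1-e^{-m}$.*

*(c) Let $\eta>0$ and $|S|=s$. Let $\mathcal C$ be a set of vectors with support $S$ on which $\Pi_\eta\le\pi$. The probability that some $c\in\mathcal C$ is orthogonal to all neurons anchored in $S$ is at most $(eh/\eta)^s\pi^h$.*

*Proof.* For a set $I$ of $s$ neurons, let $D(S,I)$ be the space of vectors supported in $S$ and orthogonal to these neurons. Condition on the neurons in $I$, and let $c$ be generic in $D(S,I)$. By Lemma 4(a), the other neurons are all orthogonal to $D(S,I)$ with probability at most

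$$
\prod_{(i,t)\notin I}p_i(c)\le\exp\big(s-hW(c)/2\big).\tag{4}
$$

(a) If $K$ has support $S$, then $K=D(S,I)$ for some $I$. There are at most $m^{3s}$ pairs $(S,I)$ of size $s$. If $c$ is not thin, (4) is at most $(e/m^6)^s$. Sum over $s\ge1$.

(b) Take $S=\{1,\dots,m\}$. By (4) and Lemma 4(a), the failure probability is at most $(eh)^m e^{m-h(m-1)/4}$.

(c) Choose $I$ among the $hs$ neurons anchored in $S$, in at most $(eh)^s$ ways. On the event in question, some $D(S,I)$ meets $\mathcal C$ and is orthogonal to all $hs$ neurons. Given the neurons in $I$, fix $c\in D(S,I)\cap\mathcal C$. The remaining neurons anchored in $S$ are orthogonal to $c$ with probability at most $\eta^{-s}\Pi_\eta(c)^h$. ∎

## Appendix C. Proof of Theorem 1

Put $\lambda=\gcd(2,q)m\theta^h/q$, with $q=4$ in part (i). We must show $\inf_XP_\nu=e^{-\lambda}+o(1)$. Both $P_\nu$ and $e^{-\lambda}$ are nondecreasing in $h$, and increasing $h$ by one multiplies $\lambda$ by $\theta$. It therefore suffices to work, for each fixed $\Lambda$, in the window

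$$
|\ln(m\theta^h)|\le\Lambda.\tag{5}
$$

There $h$ is of order $\ln m$ and $1\le r=O(1)$. No constant below depends on $X$, or on $d$ except through $q$.

We show that the kernel is explained by small local configurations, as happens for sparse random matrices (Costello and Vu, 2010). The first step weighs the number of supports against their survival probability, in the spirit of Karger's (1999) cut counting.

### C.1 The Kernel Is Small

**Lemma 7.** *Assume (5) and fix $0<\beta<1$. With probability $1-O(m^{-3})$, the space $K$ consists of dependencies, $|\operatorname{supp}K|\le m^\beta$, and $W(K)\le rm^\beta$.*

*Proof.* By Lemma 6(a,b), it suffices to exclude a thin dependency $c\in K$ whose support $S$ has size $s>m^\beta$. Choose $0<\chi<1$ with $(3/4)^h\le m^{-2\chi}$ for large $m$, and put $\delta=\chi\beta/4$. Choose $0<\eta\le\eta_0/2$ with $(1+\eta)(1+2q\eta)^q\le\theta^{-\delta}$, and put $T=\lceil8/(\delta\eta)\rceil$.

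Fix a thin dependency $c$. Call a nonempty set $A\subset S$ *stable* if it is a union of blocks with probability at least $1-\eta$. For such $A$ and $i\in A$, (2) gives $p_i(c)\le p_i(c|_A)+\eta$. So by Lemma 4(c),

$$
\prod_{i\in A}(p_i(c)+\eta)\le\Pi_{2\eta}(c|_A)\le\theta(1+2q\eta)^q .
$$

Hence, if $S$ contains $b'$ disjoint stable sets, then $\Pi_\eta(c)\le\theta^{b'-\delta s}$.

Draw auxiliary directions $u_1,\dots,u_T$, independent of each other and of the network. Let $\mathcal P_0$ be the partition of $S$ into singletons. Obtain $\mathcal P_{t+1}$ from $\mathcal P_t$ by merging classes that meet a common block of $u_{t+1}$. Let $Y_t$ count the classes of $\mathcal P_t$ that are not stable. A class that is not a union of blocks is merged with another, so

$$
\mathbb E\big[|\mathcal P_t|-|\mathcal P_{t+1}|\big]\ge\tfrac\eta2\,\mathbb EY_t .
$$

Summing over $t<T$ gives $\mathbb E\min_{t<T}Y_t\le2s/(\eta T)\le\delta s/4$.

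By Markov's inequality, with probability at least $1/2$ we have both $Y_t\le\delta s$ for some $t$ and at most $4Trs$ open gaps in the $T$ directions together. With $b=|\mathcal P_t|$, this implies:

1. $S$ is spanned by a forest of links with $b$ trees and total length at most $4Trs$;
2. $\Pi_\eta(c)\le\min\{(3/4)^s,\theta^{b-2\delta s}\}$.

Thus the probability to be bounded is at most twice the probability that some $c\in K$ with $s>m^\beta$ satisfies 1 and 2 for some $b$. Condition on the auxiliary directions. By Lemmas 5 and 6(c), the latter probability is at most

$$
\sum_{s>m^\beta}\sum_{b=1}^s\binom mb(Ch)^s\min\{(3/4)^s,\theta^{b-2\delta s}\}^h .
$$

A term with $b\le\chi s$ is at most $(Chm^{-\chi})^s$. If $b>\chi s$, then

$$
\binom mb\le(e/\chi)^sm^{(1-\beta)b},\qquad \theta^{h(b-2\delta s)}\le e^{\Lambda s}m^{2\delta s-b},
$$

so the term is at most $(C'hm^{-\chi\beta/2})^s$. For large $m$ the sum is at most $\sum_{s>m^\beta}s2^{-s}$. ∎

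### C.2 Cells

For a $q$-circuit $A$ and $i\notin A$, let $\omega_i(A)$ be the probability that $i$ is next in rank to a point of $A$ and is not blind to $c_A$. Put

$$
f(A)=\prod_{i\in A}\nu\gamma_i(A)\prod_{i\notin A}(1-\omega_i(A))\le\theta .
$$

Call $A$ a *cell* if $f(A)\ge(1-\zeta)\theta$, where $\zeta$ is fixed by the next lemma.

**Lemma 8.** *There is $\zeta>0$, depending only on $q$, such that each input lies in at most $\gcd(2,q)$ cells, and $\nu\gamma_i(A)\le3/4$ for every cell $A$ and $i\in A$.*

*Proof.* Write $o_\zeta(1)$ for quantities tending to zero with $\zeta$, uniformly in $X$. For a cell $A$ we have $\prod_{i\in A}q\gamma_i(A)\ge1-\zeta$ and $\sum_{i\in A}\gamma_i(A)=1$. Hence $\gamma_i(A)=1/q+o_\zeta(1)$, which gives the last claim. Also $\sum_{i\notin A}\omega_i(A)\le-\ln(1-\zeta)$.

We show that $A$ occupies consecutive ranks with probability $1-o_\zeta(1)$. If it does not, some $i\notin A$ lies between its first and last points and next to a point of $A$. The probability that such an $i$ exists and is not blind is at most $\sum\omega_i(A)$.

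Suppose such an $i$ is blind, and let $B$ be the part of $A$ ranked before it. Then

$$
\sum_{k\in B}(c_A)_k\hat x_k=-\sum_{k\in A\setminus B}(c_A)_k\hat x_k
$$

is a multiple of $\hat x_i$, and is nonzero because $A$ is a circuit. So $x_i$ lies in the affine hulls of both $B$ and $A\setminus B$. One of these sets has at most $q/2\le q-2$ points, so this is impossible when $g=q$.

When $g=3$, both sets are pairs, and $x_i$ is the intersection of their lines and lies outside both segments. Each of the three pairings of $A$ gives at most one such $i$. Let $k$ and $l$ be the points of the two pairs farther from $x_i$. The triangle $\Delta=\{i,k,l\}$ contains $A$ in its convex hull, and on our event $i$ is ranked between $k$ and $l$. This has probability

$$
1-2\gamma_i(\Delta)=2\gamma_k(\Delta)+2\gamma_l(\Delta)-1\le2\gamma_k(A)+2\gamma_l(A)-1=o_\zeta(1).
$$

Now let $A\ne A'$ be intersecting cells. When both are consecutive, exactly one of the two ends of $A$ lies in $A'$. The expected number of ends of $A$ in $A'$ is $2|A\cap A'|/q+o_\zeta(1)$. For small $\zeta$ this forces $|A\cap A'|=q/2$, so cells are disjoint when $q$ is odd. Three cells through one input would all be consecutive in some direction. Their first ranks would then differ pairwise by exactly $q/2$, which is impossible. ∎

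### C.3 The Kernel Comes from Cells

Let $E_A$ be the event that all neurons anchored in the cell $A$ are orthogonal to $c_A$. By Lemma 4(c), $\Pr(E_A)=\prod_{i\in A}(\nu\gamma_i(A))^h\le\theta^h$.

**Lemma 9.** *Assume (5). With probability $1-o(1)$,*

$$
K\subset\operatorname{span}\{c_A: A\text{ is a cell and }E_A\text{ occurs}\}.
$$

*Proof.* Fix $\beta>0$ so small that $m^{8\beta}e^{-\kappa h}$ and $m^{8\beta q}(1-\zeta)^h$ are bounded by negative powers of $m$. Put $L=m^{4\beta}$.

Define a graph $G$ on the inputs by joining two of them if their ranks differ by at most $L$ with probability at least $1/L$. In any direction at most $2L$ other inputs are that close to a given one, so $G$ has degree at most $2L^2$. Encoding spanning trees as in Lemma 5 shows that $G$ has at most $m(8L^2)^s$ connected sets of size $s$.

Call a direction *regular* for a space $D$ of dependencies if two conditions hold:

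- at most $L$ gaps are open;
- any two points of $\operatorname{supp}D$ whose ranks differ by at most $L$ are adjacent in $G$.

Regularity passes to subspaces. In a regular direction, every block of every $c\in D$ is a clique of $G$. A random direction is irregular with probability at most $(W(D)+|\operatorname{supp}D|^2)/L$.

Say that a neuron *touches* a set if, in the order given by its own weight, its anchor is within one rank of a point of the set. We claim that with probability $1-o(1)$, every neuron touching $\operatorname{supp}K$ has a weight that is regular for $K$.

To prove this, let $K^{(t)}\supset K$ be the kernel with round $t$ omitted. It is independent of round $t$, and Lemma 7 applies to it with a larger $\Lambda$. Condition on a $K^{(t)}$ satisfying the conclusion of that lemma. In any direction at most $3m^\beta$ anchors are within one rank of its support. So the expected number of neurons of round $t$ that touch this support and are irregular for $K^{(t)}$ is at most

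$$
3m^\beta\,\frac{rm^\beta+m^{2\beta}}{L}=O(m^{-\beta}).
$$

Summing over the $h$ rounds proves the claim.

Assume this event, and that $K$ consists of dependencies. Let $c\in K$, and let $A$ be a component of the subgraph of $G$ induced on $\operatorname{supp}c$. In the direction of any neuron touching $A$, the set $A$ is a union of blocks. By (1) and (2), $c|_A$ is therefore a dependency orthogonal to every neuron touching $A$. It remains to show that, with probability $1-o(1)$, only cells can be connected supports of such dependencies.

For supports that are not $q$-circuits, Lemmas 4(c) and 6(c) bound the probability by

$$
\sum_{s\ge1}m(8L^2)^s(eh/\eta_0)^s\,\theta^he^{-\kappa hs}=o(1).
$$

For a $q$-circuit $A$, the vector $c_A$ is orthogonal to every neuron touching $A$ with probability exactly $f(A)^h$. The connected $q$-circuits that are not cells thus contribute at most $m(8L^2)^q\theta^h(1-\zeta)^h=o(1)$. ∎

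### C.4 Completion of the Proof

We use Theorem 1 of Arratia et al. (1989) in the following form. Suppose each event $E_A$ of a finite family is independent of the collection of all events outside a neighborhood $\mathcal B_A\ni A$. With $\mu=\sum_A\Pr(E_A)$,

$$
\big|\Pr(\text{no }E_A\text{ occurs})-e^{-\mu}\big|\le\sum_A\sum_{A'\in\mathcal B_A}\Pr(E_A)\Pr(E_{A'})+\sum_A\sum_{A'\in\mathcal B_A\setminus\{A\}}\Pr(E_A\cap E_{A'}).
$$

Let $\mathcal B_A$ consist of the cells meeting $A$. By Lemma 8, $|\mathcal B_A|\le q+1$ and there are at most $\gcd(2,q)m/q$ cells. An anchor in $A'\setminus A$ gives $\Pr(E_A\cap E_{A'})\le\theta^h(3/4)^h$. Therefore

$$
\Pr(\text{no }E_A\text{ occurs})=e^{-\mu}+o(1),\qquad\mu\le\lambda.\tag{6}
$$

With Lemma 9, this yields $P_\nu(X,h)\ge e^{-\lambda}-o(1)$ for every $X$.

For the reverse inequality, take the data of Section 5.1. In part (i), take the planar example and embed it in $\mathbb R^d$. The marked sets are $q$-circuits. Choose $\varepsilon$ so small, depending on $m$ and $h$, that every marked set is a cell with $\Pr(E_A)=(1-o(1))\theta^h$, and that with probability $1-o(1)$ all marked sets are consecutive in all $hm$ sampled directions.

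Then $\mu=\lambda-o(1)$. By Lemma 8 only $O(1)$ cells are unmarked, so by (6), $E_A$ occurs for some marked $A$ with probability $1-e^{-\lambda}-o(1)$. An anchor outside a consecutive set $A$ is blind to $c_A$. Hence $c_A\in K$, and $P_\nu(X,h)\le e^{-\lambda}+o(1)$. ∎

## Appendix D. Proof of Theorem 2

We use only that any $q-1$ or fewer inputs are affinely independent, so both $h$ and $q$ may be decreased. The hypothesis forces $h\ge2$ for large $m$. It survives replacing $h$ by $\min\{h,\lfloor\ln m\rfloor\}$ and then $q$ by $\min\{q,\lceil\ln^3m\rceil\}$. Make these replacements and put $\eta=1/(qh)$. By Lemma 6(a), it suffices to exclude thin vectors from $K$.

By Lemma 4(a), a thin vector that is not a dependency has support size $s\ge(m-1)/(2r)\ge1/\eta$ for large $m$. So Lemma 4(b) gives $\Pi_\eta(c)\le(\nu/q+2\eta)^s$ for every thin $c$. By Lemma 6(c), a given set of size $s$ supports a thin vector of $K$ with probability at most

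$$
\big(2e^3h^2(\nu/q)^{h-1}\big)^s .
$$

For vectors that are not dependencies, the number of possible supports is $\binom ms\le(3er)^s$.

A thin dependency has at most $s/q$ blocks. With probability at least $1/2$, it has at most $2rs$ open gaps in one auxiliary direction. As in Lemma 7, at the cost of a factor 2 we need only count the supports given by Lemma 5 with $T=1$, $R=2r$ and $b\le s/q$. There are at most $2m^{s/q}(16er)^s$ of them.

Since $rh=12\ln m$, we obtain $\Pr(K\ne0)\le O(m^{-3})+\sum_{s\ge1}(C\rho)^s$ with an absolute constant $C$. This tends to zero. ∎

## Appendix E. Proof of Theorem 3

The next lemma adapts a standard lazy-training argument (Chizat et al., 2019; Nguyen, 2021) to allow a kernel. Its case $K=0$ is part (a).

**Lemma 10.** *Suppose $K=\ker\Phi^T$ is spanned by dependencies, on the support of each of which every pre-activation has a constant nonzero sign. Let $P_K$ be the orthogonal projection onto $K$. For all sufficiently large $\alpha$, gradient descent converges geometrically to a local minimum with loss $\frac12\|P_Ky\|^2$.*

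*Proof.* Let $U_j\in\mathbb R^{d+1}$ be the weight and bias of neuron $j$ divided by $\alpha$, and let $\tilde a=\alpha a$. The residual is $\mathbf e=\Phi(U)\tilde a+a_0\mathbf 1-y$, where $\Phi(U)_{kj}=\phi(U_j\cdot\hat x_k)$. One step changes the parameters by

$$
\Delta\tilde a=-\tau\Phi(U)^T\mathbf e,\qquad
\Delta a_0=-\frac{\tau}{\alpha^2}\mathbf 1^T\mathbf e,\qquad
\Delta U_j=-\frac{\tau}{\alpha^4}\,\tilde a_j\sum_k\mathbf e_k\,\phi'(U_j\cdot\hat x_k)\,\hat x_k .
$$

The sign condition persists on a neighborhood of the initial $U$. There the output vector is orthogonal to $K$, and all three expressions vanish if $\mathbf e$ is replaced by an element of $K$. So $\mathbf e'=\mathbf e+P_Ky$ lies in $K^\perp$ and may replace $\mathbf e$ in the updates.

Let $\mu_0\in(0,1]$ be the least eigenvalue of $\tau\Phi\Phi^T$ on $K^\perp$. Suppose that $\|\mathbf e'(l)\|\le(1-\mu_0/2)^l\|\mathbf e'(0)\|$ for all steps $l\le t$. For large $\alpha$, summing the updates step by step shows that through step $t+1$,

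$$
\|\tilde a-\tilde a(0)\|\le2\tau(\|\Phi\|+1)\|\mathbf e'(0)\|/\mu_0,\qquad \|U-U(0)\|=O(\alpha^{-4}).
$$

Since $\Phi(\cdot)$ is Lipschitz,

$$
\mathbf e'(t+1)=(I-\tau\Phi\Phi^T)\mathbf e'(t)+O(\alpha^{-2}\|\mathbf e'(t)\|),
$$

with constants independent of $t$ and $\alpha$. For large $\alpha$ this closes the induction. The parameters therefore converge inside the neighborhood, to a point with loss $\frac12\|P_Ky\|^2$. No point of the neighborhood has a smaller loss. ∎

*Proof of part (b).* Here $\nu=1$ and $q=4$. Passing to subsequences, assume $\frac12m256^{-h}\to\lambda_\infty\in(0,\infty]$; if the limit is zero there is nothing to prove. It suffices to obtain probability $1-e^{-\lambda'}-o(1)$ for each fixed $0<\lambda'<\lambda_\infty$, and then let $\lambda'$ increase slowly.

Put $N=\lceil\lambda'256^h\rceil$ and $k=m-2N$, so that $k\ge1$ for large $m$. In a plane, take the inputs $(j,0),(j,\varepsilon)$ for $1\le j\le N$, and the tail $\xi_l=(N+l,0)$ for $1\le l\le k$. Give label 1 to $(j,\varepsilon)$ for odd $j$, and label 0 to all other inputs. Choose $\varepsilon$ so small that the $N-1$ rectangles are cells of $X'=X\setminus\{\xi_2,\dots,\xi_k\}$, and that with probability $1-o(1)$ every sampled weight orders the inputs monotonically in their first coordinate.

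We first remove the tail. By Lemma 6(b), we may assume that $K$ consists of dependencies. Consider a neuron anchored at $\xi_l$, and let $w^{(1)}$ be the first coordinate of its weight. If $w^{(1)}>0$, it imposes on $c\in K$ the equation

$$
\sum_{j\ge l}c_{\xi_j}\big(w^{(1)}(j-l)+\sigma z\big)=0.
$$

If $w^{(1)}<0$, subtracting its affine pre-activation gives

$$
\sum_{j>l}c_{\xi_j}\big(|w^{(1)}|(j-l)-\sigma z\big)=0.
$$

Select one neuron at each of $\xi_1,\dots,\xi_{k-1}$, with $w^{(1)}<0$ at $\xi_1$. This is possible with probability $1-2^{-h}$. We obtain a square system in $c_{\xi_2},\dots,c_{\xi_k}$. It is triangular and nonsingular when all offsets vanish, so it is almost surely nonsingular. Hence $K$ is contained in the kernel of $X'$ with its own neurons.

The set $X'$ has $2N+1$ points and satisfies (5). By Lemma 8 it has at most one cell besides the rectangles, and the event of that cell has probability $o(1)$. When $E_A$ occurs for a rectangle $A$, we have $c_A\in K$, as in Appendix C.4. Lemma 9 and (6) now show that, with probability $1-e^{-\lambda'}-o(1)$, the space $K$ is nonzero and is spanned by these vectors $c_A$.

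For such an $A$, every neuron anchored in $A$ has its anchor ranked last in $A$, and every other anchor is ranked before or after all of $A$. For small $\sigma>0$, outside an event of probability $o(1)$, the columns of $\Phi$ are the vectors $v_{it}$ and every pre-activation has a constant nonzero sign on $A$. So Lemma 10 applies. Finally, $c_A$ can be scaled to have four entries $\pm1$, and then $|\langle c_A,y\rangle|=1$. This gives $\frac12\|P_Ky\|^2\ge1/8$. ∎

## References

- R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17, 1989.
- L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- K. Costello and V. Vu. On the rank of random sparse matrices. *Combinatorics, Probability and Computing* 19, 2010.
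- A. Drago, M. S. Bucarelli, F. Caso, M. Michetti, F. Siciliano, F. Silvestri and L. Becchetti. Rank lifting and random non-linear maps. *AISTATS*, 2026.
- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21, 1995.
- D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research* 24, 1999.
- K. Karhadkar, M. Murray, H. Tseran and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612, 2021.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory* 1, 2020.
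- Y. Shin and G. E. Karniadakis. Trainability of ReLU networks and data-dependent initialization. arXiv:1907.09696, 2019.
- I. Steinwart. A sober look at neural network initializations. arXiv:1903.11482, 2019.
- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
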